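# Learning meshed distribution grids from few voltage meters: an exact condition for generic triangle-free grids of degree three

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article asks which sets of voltage phasor meters determine a meshed distribution grid when all other buses are hidden and no injection is measured. The setting is linearized power flow with generic line admittances, a metered feeder head, and independent, bounded, non-constant injections at all buses. We give an exact answer for triangle-free grids of degree at most three, where a meter away from the head counts as a line. The distribution of the metered voltages determines the hidden buses, the topology and the admittances up to scale, among all grids with no more lines, if and only if every bus has as many disjoint paths to the meters as its degree. Thus three meters identify meshes of arbitrarily large size, whereas recovering the admittances of $N$ buses from covariances needs at least order $\sqrt N$ meters. For arbitrary degrees, a stronger connectivity condition yields a learning algorithm. The results concern exact distributions and give no bound on sample size.

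**Keywords—** distribution grids, topology, hidden nodes, identifiability, cumulants, equilibrium stress.

## I. INTRODUCTION

Switching changes the topology of a distribution grid, and operators rarely meter the switches. Much work therefore infers the topology from bus measurements [2]. When every voltage is observed, the inverse covariance reveals meshed grids without short cycles [3]. With hidden buses, most guarantees concern radial grids and need injection statistics [4] or measured injections or currents [5], [6].

Doddi, Deka and Salapaka [1] treated meshed grids with hidden buses using voltages alone. They require cycles of length at least five and hidden buses at least three hops apart, and they separate a sparse matrix from the observed inverse covariance (see also [7]). Under their conditions, at most a third of the buses can be hidden. The goal of this work is to find how few meters suffice and where they must be placed.

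### A. Contribution

We use the full distribution of the observed voltages, assuming independent, bounded, non-constant injections and an observed feeder head. Our main result, Theorem 3, is a *necessary and sufficient* condition on meter placement for generic triangle-free grids of degree at most three. Identification is up to a common scale and among grids with no more lines. Hidden buses may be adjacent, and their number is unknown. The condition is also the one needed to find the admittances when the topology is given, so learning the topology costs no extra meter. For example, three meters generically identify the 33-bus feeder with all five tie lines closed. Theorem 2 gives an algorithm for any degree under a stronger condition, which the topologies of [1] satisfy.

Several ingredients are known. Theorem 1 is a case of the identifiability of overcomplete independent component analysis [8]. The vectors it recovers form a Tutte embedding [9], and Lemma 1 adapts the rank theorem of Linial, Lovász and Wigderson [10]. Disjoint paths also govern parameter identification in directed networks of known topology [11]. Our dimension count is of the kind used in unlabeled rigidity [12]. Section V uses projective statics [13] and the line arrangement of a graph curve [14]. Equilibrium conditions for a *given* graph appear in [13], [15], whereas here the graph is unknown.

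The closest general result is by Dai et al. [16], who show that linear non-Gaussian models with unconstrained directed weights are distinguished exactly by their path ranks. With three meters, these ranks do not show which buses of degree three are directly connected. Our main step shows that the symmetry of line admittances does.

Section II presents the model, and Section III the voltage statistics. Section IV develops the algorithm, and Section V proves the exact condition. Section VI applies it to test grids, and Section VII concludes.

## II. GRID MODEL

**Notation:** A grid is a connected simple graph $\mathcal G$ with a substation $0$, a set $\mathcal V$ of $N$ other buses, and lines $\mathcal E$. Voltages are observed on $\mathcal O\subseteq\mathcal V$, where $m=|\mathcal O|\ge2$. The other buses are hidden.

**Assumption 1:** The substation has one line, $(01)$. Bus $1$, the *head*, is observed.

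Let $u_k=v_k-\hat i\theta_k$ be the voltage relative to the substation and $P_k=p_k+\hat iq_k$ the injection. The linearized (LC-PF) model of [1] is

$$P=Yu, \tag{1}$$

where $Y$ is the reduced Laplacian with weights $y_{kl}=g_{kl}+\hat i\beta_{kl}$, $g_{kl},\beta_{kl}>0$. We call these weights admittances.

Scaling $y$ and $P$ together leaves $u$ unchanged, so we normalize $y_{01}=1$. The admittances then lie in a sector of angle less than $\pi/2$ that contains $1$ and is closed under sums and series combinations. The ratio of two numbers in this sector has positive real part. Principal submatrices of $Y$ have positive definite real part and are invertible. The grid is *generic* if its other $|\mathcal E|-1$ admittances are algebraically independent over $\mathbb Q$. This holds outside a set of measure zero.

**Assumption 2:** The injections $P_k$, $k\in\mathcal V$, are independent, bounded and non-constant.

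Their distributions are unknown, and $p_k$ may depend on $q_k$. This assumption is stronger than the uncorrelatedness used in [1].

**Definition 1.** A *competitor* is a grid satisfying Assumptions 1 and 2, with the same meter labels, at most $|\mathcal E|$ lines, and the same distribution of $u_{\mathcal O}$. The grid is *identifiable* if every competitor has the same graph and normalized admittances after its hidden buses are renamed.

Competitors need not be generic, and their degrees and cycles are unrestricted. Some bound on their size is unavoidable, since a weak extra line across a hidden bus of degree two can be offset by changing that bus's two lines.

Form $\hat{\mathcal G}$ by renaming the substation $1^*$ and attaching a new leaf $o^*$, by an edge of weight $1$, to every other observed bus $o$. These $m$ leaves are the *terminals* $\mathcal T$. A *node* is a bus or a terminal. **Degrees are taken in $\hat{\mathcal G}$.** A *junction* is a bus of degree at least three. The set of outside neighbors of a set $U$ is $\partial U$.

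**Definition 2 (fan condition).** Every bus $k$ is joined to terminals by $\deg k$ paths that share only $k$.

This condition can be checked by maximum flow computations.

**Note:** For DC power flow, $u$, $P$ and $y>0$ are real. Theorems 1–3 hold with the same proofs.

## III. VOLTAGE STATISTICS AT FEW METERS

Second moments cannot determine a large grid from few meters.

**Proposition 1.** *Fix the graph and the injections. If $2(|\mathcal E|-1)>m(2m+1)$, almost every $y$ shares its observed covariance with a continuum of other normalized admittance vectors.*

*Proof:* The covariance of $(v_{\mathcal O},\theta_{\mathcal O})$ has $m(2m+1)$ distinct entries, which are real-analytic in $2(|\mathcal E|-1)$ real parameters. This map has locally constant rank almost everywhere, and there its fibers have positive dimension. ■

Define the *signature* $w_k\in\mathbb C^{\mathcal O}$ of bus $k$ by $w_k(o)=Y^{-1}(o,k)$, so that $u_{\mathcal O}=\sum_kw_kP_k$. Let $w_{o^*}$ be the unit vector of coordinate $o$. Since $Y\mathbf 1$ is the unit vector at the head and $Y$ is symmetric, $w_k(1)=1$ for all buses and $w_1=\mathbf 1$. The identity $YY^{-1}=I$ gives

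$$Y(k,k)\,w_k=\sum_{l\sim k\text{ in }\hat{\mathcal G}}y_{kl}w_l,\qquad k\in\mathcal V. \tag{2}$$

**Theorem 1** (cf. [8]). *Under Assumptions 1 and 2, the distribution of $u_{\mathcal O}$ determines the set of bus signatures.*

*Proof:* Merge buses with equal signatures by adding their injections, which preserves Assumption 2. Let $\kappa_k^{r,s}$ be the joint cumulant of $r$ copies of $P_k$ and $s$ copies of $\bar P_k$.

Infinitely many of these are nonzero. Otherwise the entire function $\mathbb E e^{\alpha P_k+\gamma\bar P_k}$ is the exponential of a polynomial. Boundedness forces that polynomial to be linear, so $P_k$ has variance zero. By conjugate symmetry, nonzero cumulants occur with $r$ arbitrarily large.

For $\xi\in\mathbb C^{\mathcal O}$, the joint cumulant of $j$ copies of $\xi^Tu_{\mathcal O}$, $r-j$ copies of $u_1$ and $s$ copies of $\bar u_1$ is

$$\sum_k\kappa_k^{r,s}(\xi^Tw_k)^j,\qquad 0\le j\le r. \tag{3}$$

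Suppose two models have the same distribution and $w_k$ occurs in only one. Choose $\xi$ separating all their distinct signatures. Choose $r$ larger than the number of signatures, and $s$, with $\kappa_k^{r,s}\ne0$. Subtracting the two versions of (3) gives a nonzero null vector of a Vandermonde matrix of full column rank, a contradiction. ■

**Note:** Independent Gaussian meter noise does not affect cumulants of order above two, so Theorem 1 tolerates it.

The *rank* of a set of nodes is the rank of their signatures. A *flat* is a set that contains every node whose signature lies in its span. A bus in a flat is *interior* if all its neighbors lie in the flat.

**Lemma 1** (cf. [10]). *In a generic grid, the rank of $A$ is the least size of a node set meeting all paths from $A$ to $\mathcal T$. By Menger's theorem, it is also the largest number of disjoint such paths.*

*Proof:* Let $S$ meet all these paths, and let $U$ be the buses outside $S$ that it cuts off from $\mathcal T$. Since $Y_{UU}$ is invertible, (2) expresses their signatures through those of $S$. Thus the rank of $A$ is at most $|S|$.

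Conversely, take disjoint paths from $A$ to $\mathcal T$ and add the unused terminals as trivial paths. We show that the set $B$ of their $m$ starting nodes is independent. This is clear if $B=\mathcal T$. Let $M$ be the $N\times(N+m)$ coefficient matrix of (2). The coordinates of the signatures form a basis of $\ker M$, so we need the minor omitting the columns $B$ to be nonzero. It is a homogeneous polynomial in the line admittances, including $y_{01}$, so one nonzero evaluation suffices.

Extend the nontrivial paths to a forest covering all buses, with one path in each tree. Give its lines admittance $1$ and all other lines $0$. Let $h\in\ker M$ vanish on $B$. The equations make $h$ constant along each side branch, starting from its leaves. They then propagate the value zero along each path to its terminal. Hence $h=0$. ■

**Lemma 2.** *In a generic grid, the rank of a flat $F$ is its number of non-interior nodes.*

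*Proof:* Take a smallest separator $S$ for $F$, and let $U$ be as above. Then $F\subseteq U\cup S$ and both sets have rank $|S|$, so they are equal. The nodes of $U$ are interior. The non-interior nodes therefore lie in $S$. They separate $F$ from $\mathcal T$, so they are all of $S$. ■

## IV. LEARNING ALGORITHM USING SIGNATURES

A *stress* is a vector $\delta$ on $\mathcal E\setminus\{(01)\}$ with $\sum_l\delta_{kl}(w_k-w_l)=0$ at every bus. The grid is *stress-free* if its only stress is zero. Equivalently, (2) determines $y$ once the graph and the signatures of its nodes are given.

**Lemma 3.** *For a generic grid:*

*(a) Identifiability and the fan condition each imply that it is stress-free.*

*(b) If it is stress-free, no two signatures are parallel. Moreover, every flat of rank two with at least three nodes induces a path whose inner nodes have degree two.*

*(c) If it is stress-free and has degrees at most three, it satisfies the fan condition.*

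*Proof:* (a) For a stress $\delta$ and small $t$, the admittances $y+t\delta$ give the same signatures, and hence the same voltages at $\mathcal O$. This proves the first claim.

Under the fan condition, the neighbors of each bus $k$ are independent by Lemma 1. Extend $\delta$ by zero on terminal edges. Comparison with (2) gives $\delta_{kl}=\lambda_ky_{kl}$ for all $l\sim k$. Adjacent buses have equal $\lambda_k$, and $\lambda_1=0$. Hence $\delta=0$.

(b) A flat of rank one with at least two nodes has an interior bus. This bus has the same signature as a neighboring bus, so the line between them supports a stress. Thus no signatures are parallel, and no bus has degree one.

In a flat of rank two, the bus signatures have the form $w+t_kz$ with distinct $t_k$. An oriented cycle in it would support the stress $\delta_{kl}=1/(t_k-t_l)$. The flat therefore induces a forest. All but two of its nodes are interior and have degree at least two, so the forest is a path.

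(c) By (b), the neighbors of a bus of degree two or three are independent. Lemma 1 gives disjoint paths from them to $\mathcal T$. These paths avoid the bus itself, since all its neighbors are starting nodes. ■

Now let the grid be generic and stress-free. A *link* is a path whose ends are junctions or terminals and whose inner nodes have degree two. It is *long* if it has an inner node, and *short* otherwise. By Lemmas 1 and 3, the long links are exactly the flats of rank two with at least three nodes.

Replacing each link by an edge thus gives a simple graph $\Gamma$, the *skeleton*. Any three of its nodes are independent. Lemmas 1 and 2 hold in $\Gamma$, because its disjoint paths correspond to those of $\hat{\mathcal G}$. Eliminating inner nodes from (2) gives, at each junction,

$$d_kw_k=\sum_{l\sim k\text{ in }\Gamma}\bar y_{kl}w_l,\qquad d_k={\sum_l}'\,\bar y_{kl}. \tag{4}$$

Here $\bar y=1$ on links ending at a terminal other than $1^*$, and the primed sum omits those links. On all other links, $\bar y$ is the series admittance.

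Call $k$ the *center* of a relation $\sum_a\alpha_aw_a=0$ if $\operatorname{Re}(\alpha_l/\alpha_k)<0$ for every other node $l$ in it. By the sector property, $k$ is the unique center of (4). Likewise, the center of the relation among three nodes of a link is the middle one.

A junction $k$ is *resolved* if $|\partial U|>\deg k$ for every set $U$ of buses containing $k$ and another junction. Write $\mathcal N[k]$ for $k$ together with its neighbors in $\Gamma$.

**Lemma 4.** *In a generic stress-free grid:*

*(a) Every minimally dependent flat of $\Gamma$ is $\mathcal N[k]$, where $k$ is its center.*

*(b) If $k$ is resolved, $\mathcal N[k]$ is such a flat.*

*(c) Under the fan condition, a junction on no cycle is resolved.*

*Proof:* (a) By Lemma 2, the flat has an interior junction $k$. It contains the dependent set $\mathcal N[k]$ and so equals it.

(b) The flat spanned by $\mathcal N[k]$ has rank at most $\deg k$. Its interior $U$ contains $k$ and has at most $\deg k$ outside neighbors in $\Gamma$. Adding the inner nodes of the links at $U$ gives a set with the same boundary in $\hat{\mathcal G}$. Hence $U=\{k\}$. By Lemma 2, the flat is $\mathcal N[k]$ and (4) is its only relation.

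(c) Removing $k$ leaves $\deg k$ branches. Each contains a terminal and therefore a node of $\partial U$. A branch containing a junction $j\in U$ contains two paths of the fan at $j$, and therefore two nodes of $\partial U$. ■

The next lemma transfers these properties to competitors.

**Lemma 5.** *Every competitor of a generic stress-free grid is generic, stress-free, and has the same number of lines.*

*Proof:* By Theorem 1, the signatures of both grids generate the same field $\mathbb K$. Since $y$ is the unique solution of the linear system (2), we have $\mathbb Q(y)\subseteq\mathbb K\subseteq\mathbb Q(y')$. Comparing transcendence degrees shows that the line counts agree, that $y'$ is generic, and that $\mathbb Q(y')$ is algebraic over $\mathbb K$.

A nonzero stress $\delta$ of the competitor could be chosen with entries in $\mathbb Q(y')$. The derivation $\sum_e\delta_e\,\partial/\partial y'_e$ then annihilates all signatures, by differentiating (2). It vanishes on $\mathbb K$ and hence on its algebraic extension $\mathbb Q(y')$. Thus $\delta=0$. ■

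We may therefore identify the nodes of the two grids through their signatures.

---

**Algorithm 1** Topology learning from signatures

**Input:** The set of bus signatures and a degree bound $\Delta$.
**Output:** Graph $\hat{\mathcal G}$ and normalized admittances.

1. Add the unit vectors as terminals.
2. For each flat of rank two with at least three nodes, order its nodes using the centers of triples and join consecutive ones.
3. Set aside the inner nodes of these paths.
4. Among the remaining nodes, find all minimally dependent flats of size at most $\Delta+1$. Join the center of each to its other nodes, except where Step 2 already gave a link.
5. Solve (2) for $y$.

---

**Theorem 2.** *Under Assumptions 1 and 2, let a generic grid with degrees at most $\Delta$ satisfy the fan condition, and let every short link have a resolved end. Then Algorithm 1 recovers it, and it is identifiable.*

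*Proof:* By Lemmas 3 and 4, the algorithm reports only true edges in any generic stress-free grid. Under the hypothesis it reports all of them. By Lemma 5, a competitor contains these edges and has no others. The admittances agree because the grid is stress-free. ■

**Computational Complexity:** Given the signatures, the algorithm uses $O(N^{\Delta+2})$ rank tests for fixed $\Delta$, and one linear solve.

**Corollary 1.** *The graph conditions of Theorem 2 hold for (a) radial grids whose leaves are all observed, and (b) the grids of [1], with cycle lengths at least five and non-leaf hidden buses at least three hops apart.*

*Proof:* In (a), $\hat{\mathcal G}$ is a tree whose leaves are terminals, so the fan condition holds and Lemma 4(c) applies.

For (b), let $B_j$ consist of $j$ and its neighboring buses. If $U\ni k$ contains $n$ hidden buses, then $|\partial U|=|\bigcup_{j\in U}B_j|-n$. The sets $B_h$ of hidden buses are disjoint. For $h\ne k$, the set $B_h\setminus B_k$ is nonempty, and it has a single element only when $h$ has degree two and is adjacent to $k$. Hence $|\partial U|\ge\deg k$, which gives the fan condition by Menger's theorem. In the case of equality, the union is $B_k$, or $B_k\cup B_h$ for one such $h$. It induces a tree in which all buses except $k,h$ are leaves, so $U$ contains no other junction. ■

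## V. THE EXACT CONDITION FOR DEGREE THREE

With three meters and several junctions, no junction is resolved. All triples of skeleton nodes are independent and all quadruples are dependent, whatever the skeleton is. The following result shows that the grid is still determined.

**Theorem 3.** *Under Assumptions 1 and 2, a generic grid with no triangle and with degrees at most three is identifiable if and only if it satisfies the fan condition.*

Necessity follows from Lemma 3. That lemma also shows that, for these grids, the fan condition is equivalent to being stress-free.

For sufficiency, take a competitor with skeleton $\Gamma'$. By Lemma 5 and Step 2 of Algorithm 1, the two grids have the same nodes and long links. If there is no junction, the graphs are equal. Otherwise $\Gamma$ and $\Gamma'$ have the same junctions $J$ and equally many edges. Summing degrees shows that every junction of $\Gamma'$ has degree three. By Lemma 3(c), both grids satisfy the fan condition, so both skeletons have the following property.

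**(C)** Every nonempty set of junctions has at least three outgoing edges.

Since the grid is stress-free, it remains to prove $\Gamma=\Gamma'$. The absence of triangles is used only in the last step, so Lemmas 6–9 also hold with the two grids exchanged.

### A. Signatures as a planar system of forces

Choose a $3\times m$ matrix $\Pi$ and a scalar $\lambda$, with entries algebraically independent over $\mathbb Q(y,y')$. View $x_a=\Pi w_a$ as points of the projective plane. No three skeleton points are collinear. Define the *force* on an oriented edge by

$$f_{kl}=\lambda\bar y_{kl}\,x_k\times x_l, \tag{5}$$

and define $f'$ on $\Gamma'$ in the same way. The vector $f_{kl}$ represents the line through $x_k$ and $x_l$. By (4), the forces at a junction sum to zero. Their three lines are distinct, so the lines determine the forces up to a common factor. Hence the points determine $f'$ up to one factor. This factor is fixed by the force leaving $1^*$, which is $\lambda x_{1^*}\times\Pi\mathbf 1$ in both grids.

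Let $E$ be the edge set of $\Gamma$, and let $\mathcal Z$ be the space of scalar flows conserved at its junctions. Let $\Omega$ consist of a flow in $\mathcal Z^3$ with nonzero terminal forces, together with a point on each terminal edge's line. It is irreducible. Since $2|E|=3|J|+m$, its dimension is $3(|E|-|J|)+m=|E|+2m$.

**Lemma 6.** *The flow (5), with its terminal points, is a generic point of $\Omega$ over $\mathbb Q$.*

*Proof:* Let $\mathbb L$ be the field it generates. Each $x_a$ has a nonzero multiple $h_ax_a\in\mathbb L^3$. At a junction, take the cross product of two forces. By (5) and (4), $\mathbb L$ contains $\lambda\bar y_{kl}/(h_kh_l)$ and $\lambda d_k/h_k^2$. The formula for $d_k$ reads

$$\frac{\lambda d_k}{h_k^2}\,h_k={\sum_l}'\,\frac{\lambda\bar y_{kl}}{h_kh_l}\,h_l .$$

This linear system for $(h_k)_{k\in J}$ is invertible, as its matrix is a diagonally rescaled reduced Laplacian. So $\mathbb L(h_{1^*})$ contains these $h_k$. It therefore contains $x_{1^*}$, the vectors $\lambda x_{o^*}$ for $o\ne1$, and the numbers $\lambda\bar y_{kl}$ on the $|E|-m+1$ edges not ending at those $o^*$. These are $|E|+2m+1$ algebraically independent numbers. Hence $\mathbb L$ has transcendence degree at least $\dim\Omega$. ■

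We may now treat $f$ and the terminal points as variables. The forces $f'$ are rational functions of them, and their balance and incidence relations hold identically. Call an edge of $\Gamma'$ *common* if it belongs to $\Gamma$, and *new* otherwise. By (C), a junction lies in at most one triangle of either skeleton. Its third edge is then its *exit*.

**Lemma 7.** *(a) Terminal edges are common and satisfy $f'=f$. In particular, $f'$ depends only on $f$.*

*(b) A junction in a triangle of $\Gamma$ lies in a triangle of $\Gamma'$ with the same exit.*

*Proof:* (a) Suppose the neighbor $k$ of a terminal $\tau$ in $\Gamma'$ is not its neighbor in $\Gamma$. Slide $x_\tau$ along its line, keeping $f$ fixed. The line $k\tau$ turns, while all other lines of $\Gamma'$ stay fixed. Force ratios are therefore constant at every junction except $k$.

If $k$ lay on a cycle of $\Gamma'$, following that cycle would show that its other two forces keep their ratio. Their sum could then not turn. So $k$ lies on no cycle, and Lemma 4 gives it the same neighbors in both skeletons, a contradiction. The forces agree at $1^*$ as noted above, and at the other terminals by (5).

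(b) Let $abc$ be a triangle of $\Gamma$ with exit $e_a$ at $a$. Add the circulation $tf_{bc}$ around it. Only $x_a$ moves, and it moves along the line of $e_a$. Terminal forces are unchanged.

Let $n_1,n_2,n_3$ be the neighbors of $a$ in $\Gamma'$. Edges of $\Gamma'$ not at $a$ keep their lines. Call such an edge *varying* if its force depends on $t$. The line $an_i$ turns unless $an_i=e_a$, and if it turns, $n_i$ has a varying edge. At a junction outside $\{a,n_1,n_2,n_3\}$, all three forces change by one factor. Let $R$ be the set of those junctions where this factor is not constant.

If $R$ is empty, every varying edge joins two of the $n_i$. There is at least one such edge, and two would violate (C). Say it is $n_1n_2$. Then $an_3$ does not turn, so $an_3=e_a$, as claimed.

Suppose $R$ is nonempty. Its $q\ge3$ outgoing edges end at $j\le3$ of the $n_i$. Adding those junctions and $a$ to $R$ leaves at most $3+j-q$ outgoing edges. By (C), $j=q=3$, and each $n_i$ has one edge to $R$ and one edge of constant force. Also $R$ is connected, so it has a single factor $\mu(t)$. Thus $f'_{an_i}=\mu\alpha_i+\gamma_i$, with $\alpha_i,\gamma_i$ fixed and independent.

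Say $an_1$ and $an_2$ turn. Their lines are concurrent with the line of $e_a$ for infinitely many $\mu$, hence for all $\mu\in\mathbb P^1$. Choose $\mu$ so that the first line passes through $x_{n_2}$. Since $x_{n_2}$ is off the line of $e_a$, the second line equals the first. By force balance, so does the third. Then $x_{n_1},x_{n_2},x_{n_3}$ are collinear, a contradiction. ■

### B. Zeros and poles of the competing forces

Regard each edge of $\Gamma$, up to sign, as a vector in $\mathcal Z^*$. Then $f$ is an arbitrary linear map $\mathcal Z^*\to\mathbb C^3$. The edge vectors represent the cographic matroid of $\Gamma$ with its terminals merged. By (C), none is zero and no two are parallel. Cographic matroids are binary and have no Fano minor [17]. So the edges in a three-dimensional subspace $T$ have the dependencies of a proper subset of the Fano plane, which gives:

**(F)** A two-dimensional subspace contains at most three edges, and $T$ contains at most six. If $T$ contains three dependent edges, the span of any two edges of $T$ contains one of the three.

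Let $V_k$ be the two-dimensional span of the edges at junction $k$, and represent $x_k$ by the cross product of two of their forces. By (F), $V_k$ contains no other edge, and $V_k\cap V_l\ne0$ only if $k,l$ are adjacent in $\Gamma$.

Let $[T]$ be the determinant of $f$ restricted to $T$. It is an irreducible cubic polynomial in $f$, and it determines $T$. For an edge $e$ of $\Gamma'$, write $f'_e=[T]^\nu g$, where $g$ is finite and nonzero at a general point of the hypersurface $[T]=0$. Call $\nu$ the *order* of $e$, and call the line of $g$ at that point its *limit line*. Terminal edges have order zero. Force balance gives:

**(O)** The least order at a junction is attained at least twice. If it is attained exactly twice, those two edges have the same limit line. If exactly two limit lines coincide, their edges have equal order and the third edge has larger order.

Call a junction *settled* if its three edges are common and satisfy $f'=f$. New edges join unsettled junctions. Let $K(T)$ be the set of unsettled junctions $k$ with $V_k\subset T$. Its members are pairwise adjacent in $\Gamma$.

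**Lemma 8.** *Two edges of $\Gamma'$ at a junction $j$ can have the same limit line only in these cases:*

*(i) one is new and leads to $K(T)$, and the other is common and lies in $T$;*

*(ii) both are new and lead to $K(T)$;*

*(iii) both are new, $j\in K(T)$, and their other ends are joined in $\Gamma$ by an edge in $T$.*

*In cases (i) and (iii), both limit lines do equal the line of the edge in $T$.*

*Proof:* For an edge $e$ of $\Gamma$ not at $c$, we have, up to a nonzero constant,

$$f_e\cdot x_c=[V_c+\langle e\rangle]. \tag{6}$$

This vanishes on $[T]=0$ exactly when $T=V_c+\langle e\rangle$.

The ends of a new edge $jc$ remain distinct on the hypersurface. Otherwise (6), applied to the edges at $j$, would put $V_j$ and $V_c$ in $T$ and make $j,c$ adjacent. So the limit line of $jc$ is the line through its ends. The limit line of a common edge $e$ is $f_e$, and these lines remain distinct for distinct edges. Equation (6) now settles case (i) and the last assertion.

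If two new edges $jc,jl$ have the same limit line, then $D=\det(x_j,x_c,x_l)$ vanishes on $[T]=0$. If $cl\in E$, then $D$ is proportional to $[V_c+V_l]\,[V_j+\langle cl\rangle]$, which gives (ii) or (iii).

Otherwise $V_j,V_c,V_l$ are pairwise independent. A general map $\mathcal Z^*\to\mathbb C^4$ sends them to three skew lines of $\mathbb P^3$ and sends $T$ to a plane. These lines and all their common transversals lie on a smooth quadric. Compose the map with projection from a point of the plane off the quadric. The resulting $f$ has $[T]=0$. The three projected lines are not concurrent, so $D\ne0$, a contradiction. ■

**Lemma 9.** *Let an unsettled junction $k$ have an edge $e$ to a terminal or a settled junction. Then $k$ lies in a triangle of $\Gamma'$ with exit $e$.*

*Proof:* The edge $e$ is common and $f'_e=f_e$, so its order is always zero. If all edges at $k$ were common, $k$ would be settled. So let $kc$ be new, and let $kl$ be the third edge at $k$ in $\Gamma'$.

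Put $T=V_c+\langle e\rangle$ and $K=K(T)$. Then $c\in K$ and $k\notin K$, so $e$ has no end in $K$. Three members of $K$ would put seven edges in $T$, so $|K|\le2$. If $|K|=2$, the edges in $T$ are exactly $e$ and the five edges at $K$.

*Case 1: $l\notin K$.* By Lemma 8 and (O), $kc$ has order zero and $kl$ has positive order. Let $H$ be the component containing $kl$ in the graph of edges of positive order. It has no terminal edge. By (O), its degrees are one or three, and at each leaf the two edges outside $H$ share a limit line.

Case (iii) of Lemma 8 cannot occur at a leaf. Indeed, the edge in $T$ named there has two unsettled ends outside $K$, so it is not $e$. If $|K|=2$, there is no such edge. If $|K|=1$, the leaf would be $c$, and $ck$ would be one of its two edges outside $H$. But the only edge at $k$ in $T$ is $e$.

Cases (i) and (ii) now show that every leaf is joined to $c$ by an edge outside $H$. If $|K|=2$, every leaf other than $k$ is joined in this way to both members of $K$.

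If $H$ is the single edge $kl$, then $kcl$ is the required triangle. Otherwise (C), applied to the junctions of degree three in $H$, gives at least three leaves. They must be the three neighbors $k,j_1,j_2$ of $c$. Let $e_1,e_2$ be the remaining edges at $j_1,j_2$. By (C), the outgoing edges of $V(H)\cup\{c\}$ are exactly $e,e_1,e_2$.

If $|K|=2$, both $e_1$ and $e_2$ end at the second member of $K$. Adding that junction to the set contradicts (C). If $|K|=1$, then $e,e_1,e_2$ are common edges in $T$. Their forces $f'$ balance, so they are dependent in $\mathcal Z^*$. They are disjoint from the dependent triple at $c$, which contradicts (F).

*Case 2: $l\in K$.* Now $K=\{c,l\}$ and $cl\in E$. The edge $kl$ is new, since otherwise $V_k\subset T$. Put $T_2=V_k+\langle cl\rangle$.

We claim that $K(T_2)=\{k\}$. Another member $a$ would be adjacent to $k$ in $\Gamma$, so $a\ne c,l$. By (F), the span of $e$ and $cl$ would contain an edge $e'$ at $a$, distinct from both. This edge lies in $T$, so it is at $c$ or $l$. Then $e\in\langle cl,e'\rangle$ lies in $V_c$ or $V_l$, which is false.

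Take orders with respect to $T_2$. The edges $kc,kl$ have limit line $f_{cl}$, which differs from $f_e$. By (O), both have negative order. Consider all junctions with an edge of negative order. Each has at least two such edges, and by (C) at least three of these junctions have exactly two. By (O) and Lemma 8, each of those three is $k$ or is joined to $k$ by a new edge. So they are $k,c,l$.

At $c$, case (i) of Lemma 8 must hold, so $c$ has a common edge in $T_2$. Since $V_c\not\subset T_2$, this edge is $cl$. Hence $kcl$ is a triangle of $\Gamma'$. ■

### C. Propagation from the meters

*Proof of Theorem 3 (sufficiency):* Suppose some junction is unsettled. By connectivity, there is one, $k$, with an edge $e$ to a terminal or a settled junction. Lemma 9, with the grids exchanged, gives a triangle $abc$ of $\Gamma$ containing $k$. Its exits $e_a,e_b,e_c$ include $e$.

Since $\mathcal G$ has no triangle, one side, say $ab$, is a long link and is therefore common. By Lemma 7(b), $\Gamma'$ has a triangle $abc'$ with exits $e_a,e_b$ at $a,b$. Its exit at $c'$ is also common, by Lemma 7(b) with the grids exchanged. The exit forces of a triangle balance, so this edge lies in $\langle e_a,e_b\rangle$. By (F), it is $e_c$.

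If $c'=c$, all edges at $k$ are common and $k$ is settled. So $c'$ is the other end of $e_c$. The edge $ac'$ is then new, so $c'$ is unsettled and $e\ne e_c$.

The three exit lines determine the outgoing forces up to a common factor. Since $f'_e=f_e$ and $e\in\{e_a,e_b\}$, the outgoing forces of the two triangles agree. Hence $f'_{c'c}=f_{cc'}$, and (5) gives

$$\bar y'_{cc'}=-\bar y_{cc'}.$$

Both admittances have positive real part, a contradiction. All junctions are therefore settled, and $\Gamma=\Gamma'$. ■

## VI. METER PLACEMENT IN TEST GRIDS

**Corollary 2.** *Under Assumptions 1 and 2, let the buses of a generic grid form a triangle-free subdivision of a 3-connected cubic graph. Let the head and two other observed buses subdivide three different edges. Then these three meters identify the grid. No generic grid containing a cycle is identifiable from two meters.*

*Proof:* A set of junctions containing some but not all vertices of the cubic graph has at least three outgoing edges. A nonempty set containing none of them consists of non-adjacent observed buses, each with three outgoing edges. A set containing all of them has an outgoing edge at each observed bus. Thus (C) holds, and every junction has three edge-disjoint paths to the terminals. As degrees are at most three, these paths share no other node.

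A bus of degree two lies on one of the three paths from an end of its link. That path and another of the three give it two paths to terminals. So the fan condition holds, and Theorem 3 applies.

With two meters, all nodes lie in one flat of rank two, and Lemma 3 excludes a cycle. ■

Consider the 33-bus feeder [18] in its usual numbering, with substation 1 and head 2. Close its five ties 8–21, 9–15, 12–22, 18–33 and 25–29. The grid has no triangle. Deleting the substation and suppressing buses with two lines leaves $K_4$ with two vertices replaced by the triangles $\{3,6,29\}$ and $\{9,12,15\}$. This cubic graph is 3-connected, and buses 2, 18 and 25 subdivide different edges of it.

For generic admittances and injections satisfying Assumption 2, these three meters therefore determine all 29 hidden buses and all 37 lines, in the sense of Definition 1. By Proposition 1, finding the admittances from covariances would need at least six meters even with the topology known.

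## VII. CONCLUSION

For generic triangle-free grids of degree at most three, under Assumptions 1 and 2, the fan condition decides whether voltage meters identify the grid. The meters needed to estimate its admittances also determine its topology, and three can be enough at any size.

The guarantees use the exact voltage distribution of the linearized model. They rely on cumulants whose order grows with $N$, so the sample cost may be very large. Theorem 3 proves uniqueness, while our polynomial algorithm needs the stronger condition of Theorem 2. An efficient algorithm under the fan condition alone, an exact condition for higher degrees, and the treatment of buses without injections are left for future work.
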